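# The least non-determinism of fine robust abstractions with finitely many nominal inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simulation relations of abstraction-based control are often compared through the non-determinism that they force on the abstract system. We determine this non-determinism exactly in the limit of fine precision $\epsilon$. The plant is a $C^1$ discrete-time system near a compact set, and the abstract inputs form a fixed finite set of nominal inputs. Cells have diameter at most $\epsilon$, the interface may correct the nominal input by at most $\epsilon$, and the abstraction must tolerate disturbances proportional to $\epsilon$.

For alternating and predictive simulation relations, the least number of successors per state–input pair is $1$ if the linearization is causally stabilizable, and $\max\{2,\lfloor\Lambda\rfloor+1\}$ otherwise. Here $\Lambda$ is the worst-case volume growth rate of the linearization modulo its reachable subspace. If the input Jacobian does not vanish, a memoryless concretization relation on a partition attains the same value. In particular, two successors suffice whenever the linearization is controllable in a fixed time along the nominal trajectories, whereas interfaces that are affine on each cell may need arbitrarily many. Our interfaces are discontinuous, are modelled on Besicovitch sets, and involve very large constants. Finiteness of the input set is essential: for a planar bilinear plant with gain $\lambda$ and an interval of nominal inputs, the least number of successors has order $\lambda/\log\lambda$, although $\Lambda=0$.

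**Keywords:** abstraction; symbolic model; simulation relations; non-determinism; Besicovitch sets.

## 1 Introduction

Abstraction-based control replaces a plant by a finite system, solves the control problem on that system, and carries the solution back through an interface. The procedure is correct when the two systems are linked by an alternating simulation relation (ASR) (Alur et al. 1998). Calbert, Girard and Jungers (2024a) attached a control architecture to this relation and to four of its refinements: the predictive simulation relation (PSR), the feedforward abstraction relation (FAR), the memoryless concretization relation (MCR) (Calbert et al. 2024b), and the feedback refinement relation (FRR) (Reissig et al. 2017).

Their comparison turns largely on non-determinism. In their planar example, a transition has 4 successors under ASR and 15 under MCR. They obtain a single successor under an incremental stabilizability assumption, and they ask which systems allow each relation to be constructed.

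Earlier constructions fall into two groups. Deterministic abstractions exist under stability or stabilizability assumptions (Pola et al. 2008; Tabuada 2008), and can be designed with affine local controllers (Egidio et al. 2022). Without such assumptions, one over-approximates the image of each cell (Zamani et al. 2012; Reissig et al. 2017). On a grid in dimension $n$, this gives about $2^n$ successors even for short sampling times (Weber et al. 2017). These constructions do not tell us how much of the non-determinism is unavoidable. We therefore ask:

*How many successors does an abstraction need when its cells and its interface are chosen as well as possible?*

We answer this question for $C^1$ plants with finitely many nominal inputs, in the regime where the cell size, the input corrections and the disturbance margin tend to zero proportionally (Theorem 1). The answer is the same for ASR and PSR, and also for MCR when the input Jacobian does not vanish. It equals one exactly when the linearization can be stabilized causally. Otherwise it equals $\max\{2,\lfloor\Lambda\rfloor+1\}$, where $\Lambda$ is the least volume growth rate achievable by a linear controller that *knows all future abstract inputs*.

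An interface has no such knowledge, since it must work for every abstract controller. The theorem says that this costs nothing once two successors are allowed. Our interface expands the position within a cell into binary digits and lets different digits bet on different futures. A digit that bets correctly is cancelled. A digit that bets wrongly is amplified, but still carries only one bit. Nonlinearity is indispensable here: on a plant that needs two successors, affine interfaces can need arbitrarily many (Proposition 2). With a continuum of nominal inputs the formula fails, and we determine the correct order on a planar example (Theorem 2).

Products of singular values also govern minimal data rates for state estimation (Matveev and Pogromsky 2019; Berger and Jungers 2020). Our lower bound and our block-by-block transmission adapt standard arguments from that theory. In the related theory of invariance entropy (Tomar et al. 2017), the actuator sees only the transmitted symbols. Here it sees the state but not the future commands. Delimpaltadakis and Gleizer (2025) bound a different resource, the number of states, for autonomous systems. Nonlinear feedback is known to improve decay rates under switching (Jungers et al. 2014). The idea of assigning digits to slopes comes from constructions of Besicovitch sets (Sawyer 1987; Keich 1999). For MCR we also use the idea of signalling through the plant state (Sahai and Mitter 2006).

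**Notation.** Norms are Euclidean, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. We also write $|\cdot|$ for the cardinality of a set and the length of a word. The empty word is $\varnothing$. For an $n\times n$ matrix with singular values $\sigma_1\ge\dots\ge\sigma_n$, let
$$\omega(M)=\max_{1\le p\le n}\sigma_1\cdots\sigma_p .$$
Each product is the norm of an exterior power of $M$, so $\omega(MM')\le\omega(M)\omega(M')$.

## 2 Control framework

The plant is $x^+=f(x,u)$, where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is $C^1$. We fix a nonempty compact operating region $X\subset\mathbb R^n$ and a nonempty compact set $V\subset\mathbb R^m$ of *nominal inputs*. The set $V$ is finite except in Section 4.3 and Appendix A. Let $L\ge1$ bound $\|\partial_xf\|$ on $X\times V$.

An abstract system is a triple $\mathcal S_2=(\mathcal X_2,V,F_2)$, where $\mathcal X_2$ is finite and $F_2:\mathcal X_2\times V\to2^{\mathcal X_2}$. An input $v$ is *available* at $q$ if $F_2(q,v)$ is nonempty. The *branching* of $\mathcal S_2$ is $\max_{q,v}|F_2(q,v)|$. Given $R\subseteq\mathbb R^n\times\mathcal X_2$, the *cell* of $q$ is $R^{-1}(q)$.

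**Definition 1.** An *$(\epsilon,\delta)$-abstraction on* $\Omega\subseteq\mathbb R^n$ consists of an abstract system, a relation $R$ and an *interface* $\kappa$ with the following properties.

(a) Every cell has diameter at most $\epsilon$.

(b) If $(x,q)\in R$ and $v$ is available at $q$, then $u=\kappa(x,q,v)$ satisfies $|u-v|\le\epsilon$ and
$$f(x,u)+\delta\mathbb B\subseteq R^{-1}(F_2(q,v)).\tag{1}$$

(c) The cells cover $\Omega$, and every $v\in V$ is available at every state whose cell meets $\Omega$. △

Condition (c) prevents the abstraction from discarding control options. No regularity is imposed on the cells or on $\kappa$.

By (1), $R$ is an alternating simulation relation for the perturbed plant $x^+\in f(x,u)+\delta\mathbb B$. Every such abstraction is therefore said to be of *type* ASR. Following Calbert et al. (2024a), it is

- of type PSR if the ball in (1) always lies in the cell of a single successor;
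- of type MCR if every state whose cell meets that ball is a successor.

Branching one gives a feedforward abstraction relation.

**Definition 2.** Let $\mathrm T\in\{\mathrm{ASR},\mathrm{PSR},\mathrm{MCR}\}$. An integer $b\ge1$ is *$\mathrm T$-achievable* if there are $c>0$ and an open set $\Omega\supseteq X$ such that, for every sufficiently small $\epsilon>0$, some $(\epsilon,c\epsilon)$-abstraction on $\Omega$ of type $\mathrm T$ has branching at most $b$. The least such integer is denoted by $b_{\mathrm T}$. △

We may always assume $c\le1/2$. Clearly $b_{\mathrm{ASR}}\le\min\{b_{\mathrm{PSR}},b_{\mathrm{MCR}}\}$.

Switched plants fit this framework. One adds a scalar input that selects the mode, and interpolates smoothly so that $f$ does not depend on this input near its nominal values.

## 3 Characterization of the least branching

### 3.1 Key quantities

Given $a\in X$ and a word $w=v_0\cdots v_{k-1}$ over $V$, set $\bar x_0=a$ and $\bar x_{j+1}=f(\bar x_j,v_j)$, and write $\varphi(a,w)=\bar x_k$. The word is *admissible from $a$* if $\bar x_0,\dots,\bar x_{k-1}\in X$.

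Let $A_j$ and $B_j$ be the Jacobians $\partial_xf$ and $\partial_uf$ at $(\bar x_j,v_j)$. For $0\le s\le t\le k$, define the transition matrix and the reachable subspace
$$\Phi_{s,t}=A_{t-1}\cdots A_s,\qquad \mathcal W_{s,t}=\sum_{j=s}^{t-1}\Phi_{j+1,t}\operatorname{im}B_j .$$
Let $\Pi_{s,t}$ be the orthogonal projector onto $\mathcal W_{s,t}^\perp$, and put $\Psi_{s,t}=\Pi_{s,t}\Phi_{s,t}$.

**Lemma 1.** *For $p\le s\le t$,*
$$\Psi_{p,t}=\Pi_{p,t}\Psi_{s,t}\Psi_{p,s}.\tag{2}$$
*Hence the rank of $\Psi$ cannot increase when its time interval is enlarged. If $\operatorname{rank}\Psi_{p,t}=\operatorname{rank}\Psi_{s,t}$, then*
$$\Phi_{s,t}\mathcal W_{p,s}\subseteq\mathcal W_{s,t}.\tag{3}$$

**Proof.** We have $\mathcal W_{p,t}=\Phi_{s,t}\mathcal W_{p,s}+\mathcal W_{s,t}$. Thus $\Pi_{p,t}\Psi_{s,t}=\Pi_{p,t}\Phi_{s,t}$, and this matrix vanishes on $\mathcal W_{p,s}$. This gives (2). Under the rank assumption, (2) forces $\Pi_{p,t}\Psi_{s,t}$ and $\Psi_{s,t}$ to have the same rank, and hence the same kernel. So $\Psi_{s,t}$ vanishes on $\mathcal W_{p,s}$, which is (3). ∎

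Inclusion (3) says that the linearized system can steer any vector of $\mathcal W_{p,s}$ to zero between times $s$ and $t$.

**Definition 3.** Let $\Lambda_k$ be the supremum of $\omega(\Psi_{0,k})$ over $a\in X$ and admissible words of length $k$, with $\Lambda_k=0$ if there are none. The *uncontrollable growth rate* is
$$\Lambda=\lim_{k\to\infty}\Lambda_k^{1/k}.\qquad\triangle$$

The limit exists because (2) gives $\Lambda_{k+l}\le\Lambda_k\Lambda_l$. A linear controller that knows the word in advance can replace $\Phi_{0,k}$ by any matrix $M$ with $\Pi_{0,k}M=\Psi_{0,k}$. The least resulting value of $\omega(M)$ is $\omega(\Psi_{0,k})$, which explains the interpretation of $\Lambda$ in the introduction.

The next definition concerns controllers without this knowledge.

**Definition 4.** A *causal control of horizon $N$ at* $a\in X$ is a family of bounded maps $\mu_w:\mathbb B\to\mathbb R^m$, indexed by the nonempty admissible words of length at most $N$. Its response is
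$$\zeta_\varnothing(\xi)=\xi,\qquad \zeta_{wv}(\xi)=A\,\zeta_w(\xi)+B\,\mu_{wv}(\xi),$$
where $A,B$ are the Jacobians at $(\varphi(a,w),v)$.

For $\beta\ge1$, the linearization is *$\beta$-compressible* if there is $N\ge1$ with the following property. At each $a\in X$, some causal control of horizon $N$ satisfies
$$\zeta_w(\mathbb B)\subseteq E_w+\tfrac14\mathbb B,\qquad |E_w|\le\beta^N,\tag{4}$$
for every admissible $w$ of length $N$ and suitable finite sets $E_w\subset\mathbb R^n$. The linearization is *causally stabilizable* if this holds with $E_w=\{0\}$. △

### 3.2 Main results

**Theorem 1.** *Let $f$ be $C^1$, $X$ compact and $V$ finite. Put*
$$b^*=\begin{cases}1&\text{if the linearization is causally stabilizable},\\ \max\{2,\lfloor\Lambda\rfloor+1\}&\text{otherwise.}\end{cases}$$

1. *We have $b_{\mathrm{ASR}}=b_{\mathrm{PSR}}=b^*$.*
2. *If $\partial_uf\ne0$ at every point of $X\times V$, then also $b_{\mathrm{MCR}}=b^*$. This value is attained by abstractions with disjoint cells that are of both types PSR and MCR.*
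3. *For any prescribed $\beta>\max\{1,\Lambda\}$, the abstractions in (1) and (2) can be chosen with $O(\epsilon^{-n})$ states and with at most $C\beta^k$ trajectories from any state under any input word of length $k$. Here $C$ does not depend on $\epsilon$ or $k$.*

**Corollary 1.** *In the setting of Theorem 1, suppose that, for some $k$, $\mathcal W_{0,k}=\mathbb R^n$ for all $a\in X$ and all admissible words of length $k$. Then $b_{\mathrm{ASR}}=b_{\mathrm{PSR}}\le2$, and the growth rate of the number of abstract trajectories can be made smaller than any $\beta>1$.*

*For switched affine plants $x^+=A_\sigma x+B_\sigma u+a_\sigma$ with finitely many modes and at least one continuous input, these conclusions and $b_{\mathrm{MCR}}\le2$ hold for all matrices outside a proper algebraic subset.*

**Proof.** The hypothesis gives $\Lambda=0$. For a switched affine plant, fix a mode sequence of length $n$. Some $n\times n$ minor of its reachability matrix is a nonzero polynomial in the matrix entries, as one sees by taking all modes equal to one controllable pair. There are finitely many such sequences. Finally, each condition $B_\sigma=0$ defines a proper algebraic subset. ∎

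We prove the lower bound now. The upper bounds are proved in Section 5.

**Proposition 1.** *If $b$ is ASR-achievable, then $b>\Lambda$. If $1$ is ASR-achievable, then the linearization is causally stabilizable.*

**Proof.** Fix $a\in X$ and an admissible word of length $k$, and let $\gamma=c/(2L)$. Take an $(\epsilon,c\epsilon)$-abstraction with branching at most $b$. Choose a point $z_q$ in each nonempty cell and a state $q_0\in R(a)$.

For $\xi\in c\epsilon\mathbb B$, we construct a perturbed trajectory $(x_j)$ and an abstract trajectory $(q_j)$ with $(x_j,q_j)\in R$. Set $x_1=f(a,\kappa(a,q_0,v_0))+\xi$, and choose $q_1$ by (1). For $1\le j<k$, set $u_j=\kappa(x_j,q_j,v_j)$ and
$$x_{j+1}=\bar x_{j+1}+A_j(x_j-\bar x_j)+B_j(u_j-v_j)+\gamma A_j(x_j-z_{q_j}).$$
Inductively $x_j-\bar x_j=O(\epsilon)$, uniformly in $\xi$. For small $\epsilon$ we therefore have $x_j\in\Omega$, so that $v_j$ is available, and
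$$|x_{j+1}-f(x_j,u_j)|\le c\epsilon/2+o(\epsilon)\le c\epsilon .$$
Thus (1) provides $q_{j+1}$.

There are at most $b^k$ abstract trajectories. If $\xi$ and $\xi'$ give the same one, then the differences of their states and inputs satisfy
$$\Delta x_{j+1}=(1+\gamma)A_j\Delta x_j+B_j\Delta u_j,\qquad \Delta x_1=\xi-\xi',\qquad|\Delta x_j|\le\epsilon.\tag{5}$$
Consequently $(1+\gamma)^{k-1}|\Pi_{0,k}\Phi_{1,k}(\xi-\xi')|\le\epsilon$.

Let $\sigma_i$ be the singular values of $\Pi_{0,k}\Phi_{1,k}$. In the basis of its right singular vectors, the points $\xi$ with a given abstract trajectory lie in a box with sides at most $\epsilon\min\{1,(1+\gamma)^{1-k}/\sigma_i\}$. These boxes cover $c\epsilon\mathbb B$. Comparing volumes gives
$$(1+\gamma)^{k-1}\,\omega(\Pi_{0,k}\Phi_{1,k})\le\frac{b^k}{c^n\operatorname{vol}\mathbb B}.$$
This inequality does not involve $\epsilon$. Since $\Psi_{0,k}=\Pi_{0,k}\Phi_{1,k}A_0$ and $\omega(A_0)\le L^n$, we conclude that $\Lambda\le b/(1+\gamma)<b$.

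Now let $b=1$, and choose $N$ with $L\sqrt n\,(1+\gamma)^{1-N}/c\le1/4$. Take $\epsilon$ small enough for all of the finitely many admissible words of length at most $N$. Apply (5) with $\xi'=0$ and $\xi=c\epsilon e_i$, where $e_i$ is a standard basis vector.

The sequence $(1+\gamma)^{1-j}\Delta x_j/(c\epsilon)$ is a trajectory of the linearized system. It equals $e_i$ at time $1$, its input at time $j$ depends only on $v_0,\dots,v_j$, and its norm at time $N$ is at most $(1+\gamma)^{1-N}/c$. Given an initial vector in $\mathbb B$, apply zero input at time $0$ and then superpose these $n$ controls. This gives (4) with $E_w=\{0\}$. ∎

## 4 Properties

This section shows which features of Theorem 1 cannot be removed. The running example has state $(z,y)$ and input $(\theta,u)$:
$$z^+=\lambda\theta z+y,\qquad y^+=u,\qquad X=\{0\},\qquad V=\Theta\times\{0\},\tag{6}$$
where $\lambda>1$ and $\{-1,1\}\subseteq\Theta\subseteq[-1,1]$. Every word gives $\mathcal W_{0,2}=\mathbb R^2$, so $\Lambda=0$.

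We test an $(\epsilon,c\epsilon)$-abstraction of (6) over a fixed horizon $k$ as follows. Start at the origin, take one step, and add a disturbance $(\xi,0)$ with $|\xi|\le c\epsilon$. Then apply nominal inputs $(\theta_j,0)$ that are common to all $\xi$.

The states remain $O(\epsilon)$, and hence in $\Omega$ for small $\epsilon$. The interface's correction of $\theta_j$ changes $z^+$ by $O(\epsilon^2)$, which we cancel by a disturbance. The resulting *test trajectories* satisfy
$$z_{j+1}=\lambda\theta_jz_j+y_j,\qquad y_{j+1}=u_j,\qquad 1\le j<k,\tag{7}$$
and follow at most $b^k$ abstract trajectories, where $b$ is the branching.

### 4.1 Affine versus general interfaces

**Proposition 2.** *For (6) with $\Theta$ finite, $b_{\mathrm{ASR}}=b_{\mathrm{PSR}}=b_{\mathrm{MCR}}=2$. If $b$ is achieved by interfaces $\kappa(\cdot,q,v)$ that are affine on each cell, then $b\ge\lambda$.*

**Proof.** Consider affine interfaces first. We select nested sets $\Xi_j\subseteq[-c\epsilon,c\epsilon]$ of outer measure at least $2c\epsilon b^{-j}$, on which the abstract trajectory is constant up to time $j$. This is possible because each transition has at most $b$ successors.

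On $\Xi_j$ the state is affine in $\xi$, with some slope $(z_j',y_j')$, and $z_1'=1$. Choose $\theta_j=\pm1$ so that
$$|z_{j+1}'|=|\lambda\theta_jz_j'+y_j'|\ge\lambda|z_j'|.$$
The diameter bound at time $k$ gives $2c\lambda^{k-1}b^{-k}\le1$. Since $k$ is arbitrary, $b\ge\lambda$.

If $b=1$, the same argument applies to any interface, using only the two points $\xi=\pm c\epsilon$. It gives $2c\lambda^{k-1}\le1$ for all $k$, which is false. Theorem 1 now gives the value $2$. ∎

The affine class includes the piecewise constant inputs of feedback refinement relations.

### 4.2 The cost of memoryless concretization

By Theorem 1(2), a memoryless architecture needs no additional successors once the cells may be redesigned. This requires some actuation.

Let $X=[0,1]^n$ and $f(x,u)=(x+\vartheta(u))/2$, where $\vartheta$ is locally constant near $V$ and $\vartheta(V)=\{0,1\}^n$. The linearization is causally stabilizable, so $b_{\mathrm{ASR}}=1$. By Lebesgue's covering theorem, when $\epsilon<1$ some point of $X$ lies in the closures of $n+1$ cells. That point has the form $f(x,v)$ with $(x,v)\in X\times V$, and for small $\epsilon$ the interface cannot move it. Hence $b_{\mathrm{MCR}}\ge n+1$.

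### 4.3 A continuum of nominal inputs

**Theorem 2.** *For (6) with $\Theta=[-1,1]$ and $\lambda\ge4$,*
$$\frac{\lambda}{\mathrm e\ln\lambda}\le b_{\mathrm{ASR}}\le b_{\mathrm{PSR}}\le\frac{4\lambda}{\lfloor\frac12\log_2\lambda\rfloor}+6\sqrt\lambda .$$

**Proof.** See Appendix A. ∎

Thus two successors suffice for each fixed finite $\Theta$, while the whole interval requires order $\lambda/\log\lambda$.

## 5 Construction

We first solve a linear problem over a finite horizon. We then turn its solution into an ASR abstraction, and finally into a PSR or MCR abstraction.

### 5.1 Cancelling digits without knowing the future

The following lemma is the main step.

**Lemma 2.** *If $V$ is finite and $\beta>\max\{1,\Lambda\}$, then the linearization is $\beta$-compressible.*

**Proof.** Fix $a\in X$. None of the integers chosen below depends on $a$.

*Step 1: decomposition of a block.* Choose $\beta_1$ with $\max\{1,\Lambda\}<\beta_1<\beta$. Cutting a bounding box into cubes shows that an ellipsoid $M\mathbb B$ is covered by at most
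$$\prod_i\max\{1,16\sqrt n\,\sigma_i(M)\}\le\max\{1,(16\sqrt n)^n\omega(M)\}$$
balls of radius $1/8$. We can therefore fix $\ell$ such that, along any admissible word, each ellipsoid $\Psi_{s,s+\ell}\mathbb B$ is covered by at most $\beta_1^\ell$ such balls.

Call $[k\ell,(k+1)\ell)$ the $k$-th *block*, and write $\Phi_k,\Psi_k,\mathcal W_k$ for its data. The set $(\Phi_k-\Psi_k)\mathbb B$ lies in $\mathcal W_k\cap L^\ell\mathbb B$. Consider the vectors
$$\pm\frac{2^i}{8\sqrt n}\,e,\qquad 0\le i\le\log_2(8\sqrt nL^\ell),$$
where $e$ runs over an orthonormal basis of $\mathcal W_k$. By binary expansion, every point of $\mathcal W_k\cap L^\ell\mathbb B$ is within $1/8$ of a subset sum of these vectors. Hence
$$\Phi_k\mathbb B\subseteq G_k+\Big\{\sum_{i=1}^Dd_ig_{k,i}:d_i\in\{0,1\}\Big\}+\tfrac14\mathbb B,\tag{8}$$
where $|G_k|\le\beta_1^\ell$, $g_{k,i}\in\mathcal W_k$, and $D$ depends only on $n,L,\ell$. We pad the list with zero vectors if necessary. The set $G_k$ and the vectors $g_{k,i}$ are known at the end of block $k$.

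*Step 2: superposition.* Given $\xi_0=\xi\in\mathbb B$, use (8) at the end of each block to write
$$\Phi_k\xi_k=y_k+\sum_id_{k,i}g_{k,i}+\xi_{k+1},\qquad y_k\in G_k,\quad d_{k,i}\in\{0,1\},\quad|\xi_{k+1}|\le\tfrac14 .$$

We regard $g_{k,i}$ as a *token* produced by block $k$. From time $(k+1)\ell$ on, it evolves as a trajectory $g_{k,i}(t)$ of the linearized system under its own input. This input, specified in Step 3, is causal and independent of $\xi$.

The control applied to $\xi$ is the sum of the inputs of the existing tokens, weighted by the digits $d_{k,i}$. It is causal and takes finitely many values. By linearity, its response at a time $N$ divisible by $\ell$ is
$$\sum_k\Phi_{(k+1)\ell,N}\,y_k+\sum_{k,i}d_{k,i}\,g_{k,i}(N)+\xi_{N/\ell}.$$
Let $S_w$ be the number of tokens that are nonzero at time $N$ along the word $w$. The inclusion in (4) then holds with
$$|E_w|\le\beta_1^N\,2^{S_w}.\tag{9}$$
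The magnitudes of the surviving tokens play no role in this bound.

*Step 3: the inputs of the tokens.* Choose an integer $J$ with $2^{D(n+1)/(\ell J)}\le\beta/\beta_1$, and set
$$\ell_0=\ell,\qquad Q_j=|V|^{\ell_j},\qquad \ell_{j+1}=J(Q_j+1)\ell_j,\qquad N=\ell_J.$$
The intervals of *level $j$* are the intervals $[i\ell_j,(i+1)\ell_j)\subseteq[0,N)$. For $j<J$, each lies in a unique interval of level $j+1$, its *parent*.

An interval $I=[s,t)$ with parent $[p,p')$ is *in charge of* the tokens produced by the blocks in $[p,s)$. At any time, each existing token is in the charge of exactly one interval containing that time, namely the largest one that does not contain the token's block.

Let $I=[s,t)$ have level $j<J$. At time $s$, divide the nonzero tokens in its charge as evenly as possible into $Q_j$ groups, one for each word $w'\in V^{\ell_j}$. During $I$, give each token of group $w'$ an open-loop input that would bring it to zero at time $t$ if the next $\ell_j$ letters were $w'$. If no such input exists, use zero input. Tokens that are zero at time $s$ also receive zero input. Thus a token that is zero when an interval takes charge of it stays zero from then on.

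*Step 4: counting survivors.* Fix an admissible word $w$ of length $N$. Call an interval of level less than $J$ *good* if $\Psi$ has the same rank on it as on its parent, and *bad* otherwise.

Let $I=[s,t)$ be good, with parent $[p,p')$. By monotonicity of the rank, $\operatorname{rank}\Psi_{p,t}=\operatorname{rank}\Psi_{s,t}$. Every token in the charge of $I$ lies in $\mathcal W_{p,s}$ at time $s$, whatever inputs it has received. By (3), it can be steered to zero along the actual word. Therefore *the whole group that guessed correctly is zero at time $t$.*

Along the nested intervals containing a given time, the rank drops at most $n$ times. The bad intervals of all levels thus have total length at most $nN$. Fix a level $j<J$ whose bad intervals have total length at most $nN/J$.

Consider an interval of level $j+1$. At the successive endpoints of its children, count the nonzero tokens that it has produced so far. Each child produces $P=D\ell_j/\ell$ tokens, so the count rises by at most $P$ per child. If a child is good and the count at its start is at least $Q_jP$, then at least $P$ tokens are cancelled and the count does not rise. By induction, the final count is at most
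$$P\,\big(Q_j+1+\text{number of bad children}\big).$$
Summing over the $N/\ell_{j+1}$ intervals of level $j+1$ gives
$$S_w\le\frac D\ell\Big(\frac NJ+\frac{nN}J\Big).$$
By (9) and the choice of $J$, we obtain $|E_w|\le\beta^N$. ∎

The level $j$ depends on the whole word and is used only in the analysis. The control runs all levels at once.

### 5.2 Construction for ASR

The abstraction operates in episodes of $N$ steps. During an episode, the interface compresses a ball into a finite set of small balls. Meanwhile, the abstract transitions identify which of the balls left by the previous episode contains the state.

**Proposition 3.** *Let $V$ be finite, let $b$ be an integer, and let the linearization be $\beta$-compressible with $1\le\beta\le b$. Then $b$ is ASR-achievable with $O(\epsilon^{-n})$ states and at most $C\beta^k$ trajectories from any state under any word of length $k$. Moreover, the number of cells meeting a ball of radius $\epsilon$ is bounded independently of $\epsilon$.*

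**Proof.** *Constants.* Let $N$ be as in Definition 4. Put $r_0=0$ and $r_{k+1}=Lr_k+3r$, where $r>0$ is chosen so that $r_N=1/2$. Then $r\le1/6$.

For each $a\in X$, fix a causal control $\mu^a$, with response $\zeta^a$ and sets $E^a_w$ as in (4). Let $C_a=1+\sup|\zeta^a_w|+\sup|\mu^a_w|$, where the suprema are over $w$ and $\xi$.

For the admissible words with $|w|<N$, choose open balls $O_{a,w}$ centred at $\varphi(a,w)$, by backward induction on $|w|$, as follows.

- If $\varphi(a,w)\notin X$, then $\overline{O}_{a,w}$ is disjoint from $X$.
- If $\varphi(a,w)\in X$, then $\|Df(y,v)-Df(\varphi(a,w),v)\|\le r/(2C_a)$ for all $y\in\overline O_{a,w}$ and $v\in V$. When $|w|<N-1$, we also require $f(\overline O_{a,w},v)\subseteq O_{a,wv}$.

Choose a finite set $X_0\subseteq X$ such that the balls $O_{a,\varnothing}$ with $a\in X_0$ cover $X$. Choose $d>0$ so that every ball of radius $2d$ centred in $X$ lies in one of them. Decrease $d$ so that the balls $O_{a,w}$ with $a\in X_0$ and $\varphi(a,w)\notin X$ are at distance more than $2d$ from $X$. Set
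$$\Omega=\{x:\operatorname{dist}(x,X)<d\}.$$
Take $\rho_0\ge1$ with $\rho_0\ge1+\operatorname{diam}E^a_w$ for all $a\in X_0$ and all $w$, and put $\rho_{k+1}=(L+1)\rho_k+1$.

*States.* For small $h>0$, let $\mathcal G=(rh/\sqrt n)\mathbb Z^n$. Let $[\cdot]$ denote rounding to $\mathcal G$, which moves each point by at most $rh$.

A state is a triple $(a,w,Y)$. Here $a\in X_0$, the word $w$ is admissible from $a$ and has length $k<N$, and $Y\subseteq\mathcal G\cap O_{a,w}$ is nonempty with
$$\operatorname{diam}Y\le\rho_kh,\qquad|Y|\le\min\{\beta^N,b^{N-k}\}.$$
Its cell is
$$Y+h\big(\zeta^a_w(\mathbb B)+r_k\mathbb B\big).$$
If $\varphi(a,w)\notin X$, no input is available. Otherwise all inputs are available.

*Interface.* For a point $x$ of this cell, fix a representation $x=y+h(\zeta^a_w(\xi)+e)$ with $y\in Y$, $\xi\in\mathbb B$ and $|e|\le r_k$. Apply $u=v+h\mu^a_{wv}(\xi)$. Expanding $f$ at $(y,v)$ gives
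$$|f(x,u)-f(y,v)-h\zeta^a_{wv}(\xi)|\le h\,(Lr_k+r/2)+o(h),$$
uniformly over all choices. For small $h$ it follows that
$$f(x,u)+rh\mathbb B\subseteq f(y,v)+h\big(\zeta^a_{wv}(\mathbb B)+(r_{k+1}-r)\mathbb B\big).\tag{10}$$

*Transitions.* Partition $Y$ into at most $b$ nonempty sets $Y'$, each of cardinality at most $b^{N-k-1}$. Each part gives one successor.

If $k+1<N$, the successor is $(a,wv,[f(Y',v)])$. This is a state for small $h$, because $f(\cdot,v)$ is $(L+1)$-Lipschitz on $O_{a,w}$ and maps its closure into $O_{a,wv}$. Its cell contains the right side of (10) for every $y\in Y'$.

If $k+1=N$, then $Y'=\{y\}$. Put $Y''=[f(y,v)+hE^a_{wv}]$. By (4), the right side of (10) lies in $Y''+h\mathbb B$. Also $|Y''|\le\beta^N\le b^N$ and $\operatorname{diam}Y''\le\rho_0h$. If $Y''\subseteq O_{a',\varnothing}$ for some $a'\in X_0$, take $(a',\varnothing,Y'')$ as the successor. Otherwise take an additional state, indexed by $Y''$, with cell $Y''+h\mathbb B$ and no available input.

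*Verification.* We have proved (1) with $\delta=rh$ and branching at most $b$. Cell diameters and input corrections are at most $C_0h$ for a constant $C_0$, so we set $\epsilon=C_0h$.

For small $h$, the cells of the states $(a,\varnothing,\{y\})$ cover $\Omega$. By the choice of $d$, the cells of the states without available inputs miss $\Omega$. This proves (c).

Each state is specified by a label from a fixed finite set and by a lattice set of diameter $O(h)$. This set lies in a fixed bounded region, within $O(h)$ of the cell. The bounds on the number of states and on the overlap follow.

Finally, each transition within an episode splits $Y$ into disjoint parts and does not increase their cardinalities. Each full or partial episode therefore multiplies the number of trajectories by at most $\beta^N$. A word of length $k$ thus gives at most $\beta^{k+2N}$ trajectories. ∎

### 5.3 Construction for PSR and MCR

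**Proposition 4.** *The abstractions of Proposition 3 can be made of type PSR without adding states or transitions, after changing the constants and shrinking $\Omega$. If $\partial_uf\ne0$ on $X\times V$, their cells can also be made disjoint.*

**Proof.** If $\partial_uf\ne0$ on $X\times V$, first shrink $\Omega$ so that this remains true on $\overline\Omega\times V$. In either case, disable all inputs at the states whose cells miss $\Omega$. Let $L_1\ge1$ be a Lipschitz constant of $f$ on a neighbourhood of $\overline\Omega\times V$. Put $\eta=c\epsilon/L_1$, and enlarge each cell to $K_q=R^{-1}(q)+\eta\mathbb B$.

Let $x\in K_q$, and let $v$ be available at $q$. Choose $x'\in R^{-1}(q)$ within $\eta$ of $x$, and set $u=\kappa(x',q,v)$. Then $|f(x,u)-f(x',u)|\le c\epsilon$. By (1), $f(x,u)$ lies in the original cell of some $q^+\in F_2(q,v)$. Hence
$$f(x,u)+\eta\mathbb B\subseteq K_{q^+},\tag{11}$$
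which is the PSR property.

Now assume $\partial_uf\ne0$. Each $K_q$ meets a bounded number of the others. We can therefore colour the states with $M$ colours, $M$ independent of $\epsilon$, so that distinct states of the same colour have disjoint sets $K_q$. Take $\chi$ and $\tau$ from Lemma 3 in Appendix B.

Assign each $x\in\bigcup_qK_q$ to the state $q$ of colour $\chi(2x/\eta)$ with $x\in K_q$, if there is one. Otherwise assign it to any $q$ with $x\in K_q$. The new cells are disjoint, lie in the sets $K_q$, and have the same union as these sets.

Take $x,u,q^+$ as in (11). Since $\|\partial_uf\|$ is bounded below, there is a uniformly bounded vector $\nu$ with $|\partial_uf(x,u)\nu|=1$. The curve $t\mapsto f(x,u+t\nu)$, for $0\le t\le\eta/2$, stays uniformly within $o(\epsilon)$ of its tangent segment. This segment starts at $f(x,u)$ and has length $\eta/2$.

By Lemma 3, the segment contains the centre of a ball of radius $\tau\eta/2$ on which $\chi(2\,\cdot/\eta)$ equals the colour of $q^+$. By (11), this ball lies in $K_{q^+}$, and hence in the new cell of $q^+$. For small $\epsilon$, the corresponding input $u+t\nu$ places $f(x,u+t\nu)+(\tau\eta/4)\mathbb B$ in that cell.

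In both constructions, diameters and input corrections are $O(\epsilon)$, and the margin is proportional to $\epsilon$. For small $\epsilon$, condition (c) holds on any fixed open neighbourhood of $X$ whose closure lies in $\Omega$. Rescaling $\epsilon$ by a constant completes the proof. ∎

**Proof of Theorem 1.** Proposition 1 gives $b_{\mathrm{ASR}}\ge b^*$.

If the linearization is causally stabilizable, apply Proposition 3 with $\beta=b=1$. Otherwise $b^*>\max\{1,\Lambda\}$. Given $\beta>\max\{1,\Lambda\}$, apply Lemma 2 and Proposition 3 with $b=b^*$ and with $\min\{\beta,b^*\}$ in place of $\beta$.

Proposition 4 gives the remaining claims, because an abstraction of type PSR with disjoint cells is also of type MCR. ∎

## 6 Conclusion

For $C^1$ plants with finitely many nominal inputs, we determined the least branching of fine abstractions with a proportional disturbance margin. Causal stabilizability decides whether one successor is possible. From two successors on, only the uncontrollable growth rate matters. The corrective and predictive architectures reach the same optimum, and so does the memoryless one when the input Jacobian does not vanish.

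The result identifies a limit and is not yet a practical algorithm. The horizon in Lemma 2 is a tower of exponentials, and the margin $c$ and the constant in the state count deteriorate accordingly.

Two questions remain. The first is the optimal trade-off between branching and margin. The second is the least branching for a continuum of nominal inputs in higher dimension, where the construction of Appendix A leads to Besicovitch sets beyond the plane.

## References

Alur, R., Henzinger, T. A., Kupferman, O. and Vardi, M. Y. (1998). Alternating refinement relations. *CONCUR*.

Berger, G. O. and Jungers, R. M. (2020). Worst-case topological entropy and minimal data rate for state observation of switched linear systems. *HSCC*.

Calbert, J., Girard, A. and Jungers, R. M. (2024a). Characterizing simulation relations through control architectures in abstraction-based control. arXiv:2410.06083.

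Calbert, J., Mattenet, S., Girard, A. and Jungers, R. M. (2024b). Memoryless concretization relation. arXiv:2403.09556.

Delimpaltadakis, G. and Gleizer, G. (2025). An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977.

Egidio, L. N., Alves Lima, T. and Jungers, R. M. (2022). State-feedback abstractions for optimal control of piecewise-affine systems. arXiv:2204.00315.

Jungers, R. M., D'Innocenzo, A. and Di Benedetto, M. D. (2014). Modeling, analysis and design of linear systems with switching delays. arXiv:1401.1673.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika* 15.

Keich, U. (1999). On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$. *Bull. London Math. Soc.* 31.

Matveev, A. and Pogromsky, A. (2019). Observation of nonlinear systems via finite capacity channels, Part II: Restoration entropy. *Automatica* 103.

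Pola, G., Girard, A. and Tabuada, P. (2008). Approximately bisimilar symbolic models for nonlinear control systems. *Automatica* 44.

Reissig, G., Weber, A. and Rungger, M. (2017). Feedback refinement relations for the synthesis of symbolic controllers. *IEEE Trans. Automat. Control* 62.

Sahai, A. and Mitter, S. (2006). The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. *IEEE Trans. Inform. Theory* 52.

Sawyer, E. (1987). Families of plane curves having translates in a set of measure zero. *Mathematika* 34.

Tabuada, P. (2008). An approximate simulation approach to symbolic control. *IEEE Trans. Automat. Control* 53.

Tomar, M. S., Rungger, M. and Zamani, M. (2017). Invariance feedback entropy of uncertain control systems. arXiv:1706.05242.

Weber, A., Rungger, M. and Reissig, G. (2017). Optimized state space grids for abstractions. *IEEE Trans. Automat. Control* 62.

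Zamani, M., Pola, G., Mazo, M. and Tabuada, P. (2012). Symbolic models for nonlinear control systems without stability assumptions. *IEEE Trans. Automat. Control* 57.

## A Proof of Theorem 2

*Lower bound.* We iterate the energy argument of Kaufman (1968). Let $b$ be ASR-achievable, and fix $0<\alpha<1$ and a horizon $k$. Take $P=2b^k$ test trajectories (7), with the values $\xi$ equally spaced from $-c\epsilon$ to $c\epsilon$. Define
$$I_j=\sum_{i\ne i'}|z^i_j-z^{i'}_j|^{-\alpha}.$$
Then $I_1\le2P^2(2c\epsilon)^{-\alpha}/(1-\alpha)$.

For $\Delta z\ne0$ and any $\Delta y$,
$$\frac12\int_{-1}^1|\lambda\theta\,\Delta z+\Delta y|^{-\alpha}\,d\theta\le\frac{|\Delta z|^{-\alpha}}{(1-\alpha)\lambda^\alpha}.$$
The states at time $j$ are fixed before $\theta_j$ is chosen. We can therefore choose $\theta_j$ so that $I_{j+1}\le I_j/((1-\alpha)\lambda^\alpha)$. In particular, the $z$-coordinates remain distinct.

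At time $k$, the $P$ points are distributed among at most $b^k$ cells. At least $P^2/b^k-P=P^2/(2b^k)$ ordered pairs share a cell, so $I_k\ge\epsilon^{-\alpha}P^2/(2b^k)$. Hence
$$\big((1-\alpha)\lambda^\alpha\big)^{k-1}\le\frac{4(2c)^{-\alpha}}{1-\alpha}\,b^k.$$
This holds for all $k$, so $b\ge(1-\alpha)\lambda^\alpha$. Taking $\alpha=1-1/\ln\lambda$ gives the lower bound.

*Upper bound.* We use a digit function in the manner of Sawyer (1987) and Keich (1999). Put $K=\lfloor\frac12\log_2\lambda\rfloor$ and $t_i=-1+2i/K$ for $i\ge0$. For $s\in[0,1)$ with binary digits $s_i$, define the bounded function
$$\psi(s)=-\lambda\sum_{i\ge1}t_is_i2^{-i}.$$

Given $\theta\in[-1,1]$, choose $0\le j\le K$ with $t_j\le\theta<t_{j+1}$. Then
$$\lambda\theta s+\psi(s)=\lambda\sum_{i\ge1}(\theta-t_i)s_i2^{-i}.$$
The first $j$ terms take at most $2^j$ values in total. The sum of the remaining terms lies in $[-4\lambda2^{-j}/K,\,0]$.

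Let $\Gamma$ be the graph of $\psi$. For $h>0$, use the cells
$$h\big(p+\Gamma+[-1/\lambda,1/\lambda]\times[-1,1]\big),\qquad p\in\mathbb Z^2,$$
which cover the plane. The interface leaves $\theta$ unchanged. On the cell with index $p$,
$$z^+/h\in\lambda\theta p_1+p_2+\{\lambda\theta s+\psi(s):s\in[0,1)\}+[-2,2].$$
Thus $p_1^+=\lfloor z^+/h\rfloor$ takes at most
$$2^j\big(4\lambda2^{-j}/K+6\big)\le4\lambda/K+6\sqrt\lambda$$
values.

The interface applies $u=h\psi(z^+/h-p_1^+)$. The next state then lies on $h((p_1^+,0)+\Gamma)$, so the ball of radius $h/\lambda$ around it lies in the cell with index $(p_1^+,0)$. We take these cells as the successors.

Keep the finitely many cells that meet the open unit ball $\Omega$. Add their remaining successors as states without available inputs. Diameters and input corrections are $O(h)$, so this gives the required abstractions of type PSR. ∎

## B Useful results

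**Lemma 3.** *For every integer $M\ge1$ there are a map $\chi:\mathbb R^n\to\{0,\dots,M-1\}$ and a number $\tau\in(0,1)$ with the following property. For each colour $i$, every segment of length one contains a point $p$ such that $\chi=i$ on $p+\tau\mathbb B$.*

**Proof.** The function $g(x)=\operatorname{dist}(x,\mathbb Z^n)^2$ is $\sqrt n$-Lipschitz. Put
$$s=\frac1{4M(n+1)^2},\qquad\chi(x)=\lfloor g(x)/s\rfloor\bmod M,\qquad\tau=\frac{s}{3\sqrt n}.$$

In the interior of a unit segment, each nonconstant coordinate lies in $\mathbb Z+\frac12$ at most once. Some subsegment of length $l\ge1/(n+1)$ therefore lies in a closed unit cube centred at a lattice point. There $g$ is a monic quadratic function of arc length, so its range has length at least $l^2/4\ge Ms$.

This range contains a value $(k+\frac12)s$ with $k\equiv i\pmod M$. Let $p$ be a point of the subsegment where this value is attained. On $p+\tau\mathbb B$, the function $g$ differs from $g(p)$ by at most $s/3$, so $\chi=i$ there. ∎
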